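# The Triangle-Densest-k-Subgraph Problem: Hardness within $2^{(\log n)^{1-\epsilon}}$ unless NP Has Quasi-Polynomial-Time Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

The triangle-densest-$k$-subgraph problem (TD$k$S) asks for $k$ vertices of an $n$-vertex graph that induce as many triangles as possible. The densest-$k$-subgraph problem (D$k$S) asks the same for edges. For any $J\ge2$, we give a deterministic reduction from 3SAT formulas of size $N$ to instances of either problem with gap $J$ and size $J^{O(\log^{13}N)}$. Hence, unless NP has quasi-polynomial-time algorithms, neither problem can be approximated within $2^{(\log n)^{1-\epsilon}}$ for any fixed $\epsilon>0$. Unless NP has algorithms of running time $2^{N^\delta}$ for every $\delta>0$, neither can be approximated within $n^{1/(\log\log n)^{14}}$. Both bounds apply to approximation algorithms that run in quasi-polynomial time. The main tool is an inverse theorem for functions of wedge products over large fields of characteristic two.

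## Introduction

Dense subgraphs of a prescribed size are sought throughout graph mining, and the standard formulation of the task is D$k$S. Its best known polynomial-time approximation ratio is $O(n^{1/4+\epsilon})$ (Bhaskara et al. 2010). Konar and Sidiropoulos (2022) introduced TD$k$S, which counts triangles in place of edges. They proved it NP-hard and gave a convex relaxation that performs well on real graphs. They also derived hardness of approximation from the theorem of Manurangsi (2017) for D$k$S, which assumes the Exponential Time Hypothesis (ETH).

Strong lower bounds for these problems have needed strong assumptions. Feige (2002) ruled out some constant ratio for D$k$S if random 3SAT is hard to refute. Khot (2006) did so if NP has no randomized subexponential-time algorithms. Raghavendra and Steurer (2010) ruled out every constant ratio under the Small-Set Expansion Hypothesis. Manurangsi's bound is almost polynomial, but its hard instances contain a $k$-clique, and in that case a near-clique can be found in quasi-polynomial time (Feige and Seltser 1997). Constant-factor NP-hardness appeared only in late 2026; see arXiv:2612.14509, which also reports a different reduction by Czupor.

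For Label Cover and many related problems, the ratio $2^{(\log n)^{1-\epsilon}}$ is ruled out assuming only that NP has no quasi-polynomial-time algorithms. Are D$k$S and TD$k$S equally hard? Does their almost-polynomial hardness need ETH, and does it persist when the algorithm has quasi-polynomial time? We answer these questions as follows.

• **Hardness:** Unless NP has quasi-polynomial-time algorithms, no quasi-polynomial-time algorithm approximates D$k$S or unweighted TD$k$S within $2^{(\log n)^{1-\epsilon}}$. To our knowledge, only a constant factor had been established under this assumption. The same reduction rules out the ratio $n^{1/(\log\log n)^{14}}$ under a hypothesis much weaker than ETH. Table 1 gives a comparison.

• **Inverse theorem:** Consider a bounded function of $x_1\wedge\dots\wedge x_m$ over a large field of characteristic two, and fix all but one of the vectors at random. We show that, with high probability, every large Fourier coefficient in the remaining vector comes from one short list of global alternating forms. The required field size is only $(2m/\tau)^{O(M)}$, where $\tau$ is the threshold and $M$ is the dimension.

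• **Reduction:** We encode an assignment as an alternating form and build a graph from random curves of matrices. The proof is self-contained and does not use the PCP theorem.

| Source | Assumption | Ratio ruled out for D$k$S |
|---|---|---|
| Khot (2006) | NP not in randomized subexponential time | some constant |
| Manurangsi (2017) | ETH | $n^{1/(\log\log n)^c}$, in polynomial time |
| Czupor (see arXiv:2612.14509) | P $\ne$ NP | a constant |
| This paper | NP not in quasi-polynomial time | $2^{(\log n)^{1-\epsilon}}$, in quasi-polynomial time |
| This paper | NP not in subexponential time | $n^{1/(\log\log n)^{14}}$, in quasi-polynomial time |

Table 1: Worst-case lower bounds. The last two rows are also proved for TD$k$S.

At a high level, the reduction follows the quasi-random PCP of Khot (2006). Homogeneous tests go back to Holmerin and Khot (2004), and constraint-variable graphs for D$k$S to Feige (2002). Using a long local code with a moment bound is in the spirit of Bhaskara et al. (2012). We also use linearization (Arora et al. 1998), sum-check (Lund et al. 1992) and Fourier analysis of tests (Håstad 2001).

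The main difference is the encoding. Khot's tables have subexponential size. We use the Grassmann code (Nogin 1996), which has quasi-polynomial size here, and the inverse theorem lets us analyze it much like a Hadamard code. That theorem is related to low-error low-degree tests (Raz and Safra 1997; Arora and Sudan 2003), and its Cauchy–Schwarz step resembles one of Gowers (1998). All proofs are in the supplement.

## Primer on Alternating Forms

Let $\mathbb F$ be a field of characteristic two with $q$ elements, let $V=\mathbb F^M$, and let $2\le m\le M$. We identify $X\in V^m$ with the $m\times M$ matrix whose rows are $x_1,\dots,x_m$. Its *wedge* $\wedge X$ is the vector of its $m\times m$ minors. Adding a multiple of one row to another leaves the wedge unchanged.

A multilinear form is *alternating* if it vanishes whenever two arguments are equal. It suffices to check adjacent arguments. Let $\mathcal A$ be the space of alternating forms on $V^m$. Every $f\in\mathcal A$ is a unique linear combination of the minors, so $f(X)$ depends only on $\wedge X$.

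Let $\chi(a)=(-1)^{\operatorname{tr}(a)}$, where $\operatorname{tr}$ is the trace to $\mathbb F_2$. An $\mathbb F$-linear function $\phi$ of a uniform vector has $\mathbb E\chi(\phi)=1$ if $\phi=0$, and $\mathbb E\chi(\phi)=0$ otherwise. A *wedge function* is a map $S:V^m\to[0,1]$ that depends only on $\wedge X$. Its global and local Fourier coefficients are

$$\hat S(f)=\mathbb E_X\big[S(X)\chi(f(X))\big],\qquad \hat S_W(\phi)=\mathbb E_{v\in V}\big[S(W,v)\chi(\phi(v))\big],$$

where $f\in\mathcal A$, $W\in V^{m-1}$, and $\phi$ is a linear functional on $V$.

We often use the Schwartz–Zippel lemma (Schwartz 1980): a nonzero polynomial of total degree $d$ vanishes at a uniform point with probability at most $d/q$. Logarithms are to base two.

## Problem Statement

Given an unweighted graph on $n$ vertices and an integer $k$, D$k$S maximizes the number of edges induced by $k$ vertices, and TD$k$S maximizes the number of induced triangles. A $\rho$-approximation returns a set whose value is at least $1/\rho$ times the optimum. Our main result holds without any assumption.

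**Theorem 1.** *There is a deterministic algorithm that takes a 3SAT formula $\varphi$ of size $N\ge2$ and an integer $J\ge2$, and runs in time $J^{O(\log^{13}N)}$. It outputs a bipartite graph on $n\ge J$ vertices and numbers $k,\mu$ such that:*

1. *if $\varphi$ is satisfiable, some $k$ vertices induce at least $\mu$ edges;*
2. *otherwise, every set of $k$ vertices induces fewer than $\mu/J$ edges.*

*The same holds with a tripartite graph and with triangles in place of edges.*

Two choices of $J$ give the following lower bounds.

**Theorem 2.** *Suppose that DkS or TDkS has a deterministic $\rho(n)$-approximation running in time $2^{(\log n)^{O(1)}}$.*

1. *If $\rho(n)=2^{(\log n)^{1-\epsilon}}$ for a fixed $\epsilon\in(0,1)$, then $\mathrm{NP}\subseteq\mathrm{DTIME}(2^{(\log N)^{O(1)}})$.*
2. *If $\rho(n)=n^{1/(\log\log n)^{14}}$, then $\mathrm{NP}\subseteq\bigcap_{\delta>0}\mathrm{DTIME}(2^{N^\delta})$.*

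Since unit weights are a special case, these bounds also cover the weighted formulation of Konar and Sidiropoulos (2022).

## The Inverse Theorem

The usual obstacle in reducing to D$k$S is that a solution may concentrate on a small part of the instance and take every label there. Wedges prevent this. Once $m-1$ random rows are fixed, the last row still samples any wedge function accurately. The next result shows that the large Fourier coefficients cannot be chosen locally either.

**Theorem 3.** *Let $0<\tau\le1$ and $q\ge(2m/\tau)^{7M}$. Let $S$ be a wedge function, and put $\mathcal H=\{f\in\mathcal A:|\hat S(f)|\ge\tau/2\}$.*

*(a) $|\mathcal H|\le8/\tau^2$ and $\sum_{f\in\mathcal H}\hat S(f)^2\le2\,\mathbb E S$.*

*(b) With probability at least $1-\tau$ over a uniform $W\in V^{m-1}$, every $\phi$ with $|\hat S_W(\phi)|\ge\tau$ equals $f(W,\cdot)$ for some $f\in\mathcal H$ with $|\hat S_W(\phi)|\le2|\hat S(f)|$.*

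The proof frees one row at a time. Each step loses only an additive amount of correlation, which is what keeps $\log q$ polynomial in $M$ and $\log(1/\tau)$.

## Encoding a Formula

Let $\ell\ge2$ be the least integer such that $2^\ell$ exceeds the number of variables plus clauses of $\varphi$. Let $J_0$ be the least power of two with $J_0\ge1024J$. Set

$$m=6\ell+1,\quad M=14\ell+2,\quad L=6\ell+9,\quad R=mL+2,\quad D=2mR,\quad T=D+1,$$

$$r=J_0^{\,T},\qquad p=r^2,\qquad q=p^{3T^2}.$$

Thus $\mathbb F_r\subset\mathbb F_p\subset\mathbb F$ and $T=O(\ell^3)$. We first turn $\varphi$ into a random homogeneous linear test on $\mathcal A$.

**Lemma 1.** *Using $O(\ell^2)$ uniform elements of $\mathbb F$ and $\mathbb F_r$, and time polynomial in $N$ and $\log q$, one can sample $E_1,\dots,E_L\in V^m$ such that $e(f):=\sum_sf(E_s)$ has the following properties.*

1. *If $\varphi$ is satisfiable, some nonzero $f\in\mathcal A$ has $\Pr[e(f)=0]\ge1/r$.*
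2. *Otherwise, every nonzero $f\in\mathcal A$ has $\Pr[e(f)=0]\le2\ell^2/p$.*

The matrices $E_s$ are highly structured. The next lemma replaces them by matrices whose only predictable linear relation is the intended one.

**Lemma 2.** *Given $E_1,\dots,E_L$, one can efficiently sample $P_1,\dots,P_R\in V^m$, by a uniform choice among $q^{O(\ell^2)}$ options whose number does not depend on the $E_s$, such that:*

*(a) $\sum_if(P_i)=e(f)$ for all $f\in\mathcal A$;*

*(b) for each $i$ and each nonzero $G\in\mathcal A$, $\Pr[G(P_i)=0]\le3R^2/q$;*

*(c) if $G_1,\dots,G_R\in\mathcal A$ are not all equal, $\Pr[\sum_iG_i(P_i)=0]\le3R^2/q$.*

## Algorithm: Reduction by Random Curves

Fix distinct $\theta_1,\dots,\theta_R\in\mathbb F_p$. Let $Z(t)=\prod_i(t-\theta_i)$, and let $L_i(t)$ be the Lagrange polynomials of these points. Let $\Pi=\mathbb F_p\setminus\{\theta_1,\dots,\theta_R\}$.

> **Algorithm 1: RANDOM CURVE**
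>
> 1. Sample $E_1,\dots,E_L$ by Lemma 1, and then $P_1,\dots,P_R$ by Lemma 2.
> 2. Let $\bar x_1(t),\dots,\bar x_m(t)$ be the rows of $\sum_iL_i(t)P_i$.
> 3. Sample uniform $y_1,\dots,y_{m-1}\in V$. Set $x_a(t)=\bar x_a(t)+Z(t)y_a$ for $a<m$.
> 4. Sample a uniform $\lambda\in\mathbb F$ and a uniform $V$-valued polynomial $y(t)$ of degree at most $mR$. Set $x_m(t)=\lambda\bar x_m(t)+Z(t)y(t)$.
> 5. Return the matrix polynomial $X(t)$ with rows $x_1(t),\dots,x_m(t)$.

The random choices form a uniform element of a set $\Omega$ of size $q^{O(\ell^4)}$. For $t\in\Pi$, the matrix $X(t)$ is uniform. For every $f\in\mathcal A$,

$$\deg f(X(t))\le D,\qquad\sum_if(X(\theta_i))=\lambda\,e(f).\tag{1}$$

The final graph joins each outcome in $\Omega$ to the wedges $\wedge X(t)$ with $t\in\Pi$. If $\varphi$ is satisfiable, the relation in (1) makes unusually many curves lie in one small set.

**Lemma 3.** *If $\varphi$ is satisfiable, there is a set $S^*\subseteq V^m$, defined by a condition on $\wedge X$, with density at most $1/p+m/q$ and*

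$$\Pr\big[X(t)\in S^*\text{ for all }t\in\Pi\big]\ge\alpha:=p^{-T+1/2}.$$

To analyze the other case, fix distinct $t_1,\dots,t_T\in\Pi$. Let $c_1,\dots,c_T$ be the unique scalars such that

$$\sum_jc_jh(t_j)=\sum_ih(\theta_i)\quad\text{for all }h\text{ of degree at most }D.\tag{2}$$

For $g=(g_1,\dots,g_T)\in\mathcal A^T$, put $\Psi_g=\sum_jg_j(X(t_j))$. Let $\mathcal E_g$ be the event, determined by Steps 1–3, that $\Psi_g=0$ for every choice of $(\lambda,y)$ in Step 4.

**Lemma 4.** *If $g=(c_1f,\dots,c_Tf)$ for some $f\in\mathcal A$, then $\mathcal E_g$ is the event $e(f)=0$. For every other $g$, $\Pr[\mathcal E_g]\le4R^2/q$.*

Combining this with Theorem 3 shows that, for an unsatisfiable formula, any $T$ points of the curve behave almost independently.

**Theorem 4.** *If $\varphi$ is unsatisfiable, then for every wedge function $S$ with $\mathbb ES\le5/p$ and all distinct $t_1,\dots,t_T\in\Pi$,*

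$$\mathbb E\prod_{j=1}^TS(X(t_j))\le(20/p)^T.$$

Apart from the factor $20^T$, the bounds in Lemma 3 and Theorem 4 differ by $\sqrt p=J_0^T$. Taking a $T$-th root gives the gap in Theorem 1.

## Conclusions

Unless NP has quasi-polynomial-time algorithms, D$k$S and TD$k$S cannot be approximated within $2^{(\log n)^{1-\epsilon}}$, even in quasi-polynomial time. Our reduction has superpolynomial size, so it does not give NP-hardness. It also does not rule out a ratio $n^c$ for a fixed $c>0$, and it does not show that triangles are strictly harder than edges.

## Supplement

### A. Proof of Theorem 3

**Part (a).** Let $f\ne f'$. Averaging over the last row shows that $\mathbb E\chi((f-f')(X))$ is the probability that $(f-f')(W,\cdot)=0$. This lies in $[0,m/q]$. So for any $\mathcal F\subseteq\mathcal H$ with $|\mathcal F|\le q/m$, the Gram matrix of the functions $\chi\circ f$, $f\in\mathcal F$, has norm at most 2. Hence

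$$|\mathcal F|\,\tau^2/4\le\sum_{f\in\mathcal F}\hat S(f)^2\le2\,\mathbb ES^2\le2\,\mathbb ES\le2.$$

Since $\lfloor q/m\rfloor>8/\tau^2$, this forces $|\mathcal H|\le8/\tau^2$. We may then take $\mathcal F=\mathcal H$.

**Part (b).** Put $\eta=\tau/(2m)\le1/4$ and $\zeta=\frac12(\eta^4/2)^M\ge\eta^{5M}$. The hypothesis $q\ge\eta^{-7M}$ gives

$$(m+3)/q\le\eta^4/2,\qquad q\zeta>\max\{M,\eta^{-2}\}.\tag{3}$$

For $W\in V^j$ and $s=m-j$, let $\mathcal A_W$ be the space of alternating forms on $V^s$ that vanish whenever an argument lies in the span of $W$. For $\omega\in\mathcal A_W$, put

$$\hat S_W(\omega)=\mathbb E_{z\in V^s}\big[S(W,z)\chi(\omega(z))\big].$$

In Steps 1 and 2, fix $W$ with $s\ge2$, and let $x,y\in V$ and $z\in V^{s-2}$ be uniform.

*Step 1: sampling.* We claim that for every $\omega\in\mathcal A_W$,

$$\mathbb E_x\big(\hat S_{(W,x)}(\omega(x,\cdot))-\hat S_W(\omega)\big)^2\le1/q.\tag{4}$$

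Let $u(x)$ be the difference being squared, and let $F(x,y,z)=S(W,x,y,z)\chi(\omega(x,y,z))$. Then $u(x)=\mathbb E_{y,z}F-\mathbb EF$. The function $F$ is invariant under $x\mapsto x+\lambda y$, so

$$\mathbb E\big[F\cdot u(x+\lambda y)\big]=\|u\|_2^2\quad\text{for all }\lambda\in\mathbb F.$$

The $q$ vectors $x+\lambda y$ are pairwise independent and $\mathbb Eu=0$. So the functions $u(x+\lambda y)$ are orthogonal. Summing over $\lambda$ and applying Cauchy–Schwarz gives $q\|u\|_2^2\le\sqrt q\,\|u\|_2$, which is (4).

*Step 2: freeing one row.* Call $x$ *bad for $W$* if some $\omega_x\in\mathcal A_{(W,x)}$ has $|\hat S_{(W,x)}(\omega_x)|\ge\eta$, but no $\omega\in\mathcal A_W$ satisfies both

$$\omega(x,\cdot)=\omega_x\quad\text{and}\quad|\hat S_W(\omega)|\ge|\hat S_{(W,x)}(\omega_x)|-\eta.$$

We claim that the set $B$ of bad vectors has density less than $\eta$. Suppose not. Fix a witness $\omega_x$ for each $x\in B$, and let $\sigma_x$ be the sign of its coefficient. Outside $B$, put $\sigma_x=0$ and $\omega_x=0$. Then

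$$\mathbb E\big[S(W,x,y,z)\,\sigma_x\,\chi(\omega_x(y,z))\big]\ge\eta^2.$$

Substitute $x+\lambda y$ for $x$, which leaves $S$ unchanged. Average over $\lambda$ and apply Cauchy–Schwarz. With $a=x+\lambda y$ and $b=x+\lambda'y$ for independent uniform $\lambda,\lambda'$, we obtain

$$\eta^4\le\mathbb E\big[\sigma_a\sigma_b\,\chi(\omega_a(y,z)+\omega_b(y,z))\big].$$

The case $\lambda=\lambda'$ contributes at most $1/q$. Otherwise $a$, $b$ and $\kappa=1/(\lambda+\lambda')$ are independent and uniform on $V$, $V$ and $\mathbb F^*$, and $y=\kappa(a+b)$. Since $\omega_a(a,\cdot)=0$ and $\omega_b(b,\cdot)=0$, the argument of $\chi$ equals

$$\kappa\big(\omega_a(b,z)+\omega_b(a,z)\big).$$

Averaging $\chi$ over $\kappa$ gives 1 if $\omega_a(b,z)=\omega_b(a,z)$, and $-1/(q-1)$ otherwise.

Call $a,b$ *compatible* if both lie in $B$ and $\omega_a(b,\cdot)=\omega_b(a,\cdot)$ as forms. Two distinct forms agree at $z$ with probability at most $m/q$. So a uniform pair is compatible with probability at least $\eta^4-(m+3)/q\ge\eta^4/2$.

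By Jensen's inequality, a uniform $a$ is compatible with all of $M$ independent uniform vectors $b_1,\dots,b_M$ with probability at least $2\zeta$. These vectors fail to be a basis with probability at most $M/q<\zeta$. Hence there is a basis $b_1,\dots,b_M$ for which the set $B'\subseteq B$ of vectors compatible with every $b_i$ has density at least $\zeta$.

Define a multilinear form $\omega$ on $V^s$ by $\omega(a,b_i,z)=\omega_{b_i}(a,z)$, extended linearly in the second argument. Then $\omega(a,\cdot)=\omega_a$ for all $a\in B'$.

For $a\in B'$, the form $\omega(a,\cdot)$ is therefore alternating, and it vanishes when an argument lies in the span of $W$ and $a$. These conditions are polynomial equations in $a$ of degree at most two. They hold on a set of density $\zeta>2/q$, so they hold for all $a$. It follows that $\omega$ is alternating and belongs to $\mathcal A_W$.

By (4) and Chebyshev's inequality,

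$$|\hat S_{(W,a)}(\omega(a,\cdot))-\hat S_W(\omega)|\le\eta$$

for all $a$ outside a set of density $1/(q\eta^2)<\zeta$. Some $a\in B'$ satisfies this inequality, which contradicts the choice of $\omega_a$. The claim follows.

*Step 3: conclusion.* Draw the rows of $W\in V^{m-1}$ one at a time. With probability at least $1-m\eta\ge1-\tau$, no row is bad for the rows before it. Assume this, and let $|\hat S_W(\phi)|\ge\tau$.

For $w$ in the span of $W$, translating the last row gives $\hat S_W(\phi)=\chi(\phi(w))\hat S_W(\phi)$. This holds for all multiples of $w$ too, so $\phi(w)=0$. Thus $\phi\in\mathcal A_W$.

Now free the rows in reverse order. Each step extends the current form and loses at most $\eta$, so the absolute value of the coefficient stays above $\tau-m\eta\ge\eta$. We end with $f\in\mathcal A$ such that $f(W,\cdot)=\phi$ and

$$|\hat S(f)|\ge|\hat S_W(\phi)|-\tau/2\ge|\hat S_W(\phi)|/2\ge\tau/2.\qquad\square$$

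### B. Proof of Lemma 1

*Quadratic equations.* Use $\nu=2^\ell$ variables: a variable $z_0$, one for each variable of $\varphi$, one variable $z_C$ for each clause $C$, and padding. Impose $z_i^2=z_0z_i$ for all $i$.

Associate the linear form $z_0+z_i$ with a positive literal and $z_i$ with a negated literal. For a clause $C$ with forms $\psi_1,\psi_2,\psi_3$, impose $z_0z_C=\psi_1\psi_2$ and $z_C\psi_3=0$.

Over any extension of $\mathbb F_2$, a nonzero solution has $z_0\ne0$. Dividing by $z_0$ then gives a Boolean solution, which is a satisfying assignment. Conversely, a satisfying assignment gives a nonzero solution over $\mathbb F_2$.

Replace each product $z_iz_j$ by the entry $U_{ij}$ of a matrix $U$, and require $U$ to be symmetric. View $U$ as a vector indexed by $\{0,1\}^{2\ell}$. After discarding dependent equations, the system is $AU=0$ for some $A\in\mathbb F_2^{\nu^2\times\nu^2}$. A symmetric matrix of rank one is a multiple of some $zz^\top$. Therefore:

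- if $\varphi$ is satisfiable, $\ker A$ contains $zz^\top$ for a nonzero $z\in\mathbb F_2^\nu$;
- otherwise, every nonzero $U\in\ker A$ over $\mathbb F$ has rank at least two.

*Polynomials inside a form.* Split the $M$ columns into a block $B_0$ of size $2\ell+2$ and blocks $B_1,\dots,B_{6\ell}$ of size two. Index $B_0$ by $\{*,0,1,\dots,2\ell\}$.

For $\iota\in B_0$ and $w\in\mathbb F^{6\ell}$, define a matrix $E(\iota,w)$. Its first row is the unit vector at $\iota$. For $1\le i\le6\ell$, its next rows equal $(1,w_i)$ on $B_i$ and zero elsewhere. Given $f\in\mathcal A$, put $Q_\iota(w)=f(E(\iota,w))$.

Call $f$ *transversal* if it involves only minors that take one column from each block. The map $f\mapsto(Q_\iota)_\iota$ is a bijection from transversal forms to tuples of polynomials of degree at most one in each variable.

Write $w=(\mathbf a,\mathbf b,\mathbf c)$, with each part in $\mathbb F^{2\ell}$. Let $\tilde A(\mathbf a,\mathbf b)$ be the multilinear extension of $A$. Let $X_{\mathbf s}$ be $X$ with each block $B_i$ multiplied by a scalar $s_i$. Consider the following polynomial identities, each of degree at most $2m$:

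- (I0) $f(X_{\mathbf s})=s_0s_1\cdots s_{6\ell}\,f(X)$;
- (I1) $Q_*(\mathbf a,\mathbf b,\mathbf c)=Q_*(0,0,\mathbf c)$;
- (I2) $Q_0=\tilde A(\mathbf a,\mathbf b)\,Q_*$;
- (I3) $Q_i=Q_{i-1}|_{\mathbf b_i=\mathbf c_i=0}+Q_{i-1}|_{\mathbf b_i=\mathbf c_i=1}$ for $1\le i\le2\ell$;
- (I4) $Q_{2\ell}=0$.

Since the minors are linearly independent, (I0) says that $f$ is transversal. Identity (I1) says that $Q_*$ is the multilinear extension $\tilde U(\mathbf c)$ of a matrix $U$. Identities (I2) and (I3) then determine every $Q_i$, each multilinear, and make $Q_{2\ell}$ the multilinear extension of $AU$. So the forms satisfying all the identities are in linear bijection with the matrices $U\in\ker A$ over $\mathbb F$.

*The test.* For each identity, take the difference of its two sides at a uniform point over $\mathbb F$. Also take the expression

$$\kappa_1Q_*(0,0,(w',w_1))+\kappa_2Q_*(0,0,(w',w_2)),\tag{5}$$

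with uniform $\kappa_1,\kappa_2\in\mathbb F_r$, $w_1,w_2\in\mathbb F_r^\ell$ and $w'\in\mathbb F^\ell$. Let $e(f)$ be a uniform $\mathbb F$-linear combination of all these quantities.

There are $2+2+2+6\ell+1+2=L$ terms, each a scalar times an evaluation of $f$. Absorbing each scalar into a row gives $E_1,\dots,E_L$.

Suppose that $f$ satisfies all the identities and corresponds to $U$. Let $\operatorname{ev}(w)$ be the vector of multilinear Lagrange polynomials of $\{0,1\}^\ell$ evaluated at $w$. Then (5) equals $\operatorname{ev}(w')^\top U\xi$, where

$$\xi=\kappa_1\operatorname{ev}(w_1)+\kappa_2\operatorname{ev}(w_2)\in\mathbb F_r^\nu.$$

*Satisfiable case.* Take $U=zz^\top$. Given $w_1,w_2$, the value $z^\top\xi$ is an $\mathbb F_r$-valued linear function of $(\kappa_1,\kappa_2)$. It vanishes with probability at least $1/r$, and then $e(f)=0$.

*Unsatisfiable case.* Let $f\ne0$. If some identity fails, then $\Pr[e(f)=0]\le(2m+1)/q$.

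Otherwise $U$ has rank at least two. Vectors of $\mathbb F_r^\nu$ that are independent over $\mathbb F_r$ remain independent over $\mathbb F$. So $\{\xi\in\mathbb F_r^\nu:U\xi=0\}$ has codimension at least two. Choose a two-dimensional space $\mathcal R$ of $\mathbb F_r$-linear functionals that vanish on it.

Let $\chi_r$ be a nontrivial additive character of $\mathbb F_r$. For nonzero $\rho\in\mathcal R$, averaging over $\kappa_1,\kappa_2$ gives

$$\mathbb E\chi_r(\rho(\xi))=\Pr[\rho(\operatorname{ev}(w_1))=0]^2\le(\ell/r)^2.$$

Averaging over $\rho\in\mathcal R$ yields $\Pr[U\xi=0]\le(1+\ell^2)/r^2$. If $U\xi\ne0$, then $e(f)=0$ with probability at most $(\ell+1)/q$. In both cases the total is at most $2\ell^2/p$. $\square$

### C. Proof of Lemma 2

Fix distinct $\sigma_1,\dots,\sigma_L\in\mathbb F$. Let $C(t)$ be a uniform matrix polynomial of degree at most $L$ with $C(\sigma_s)=E_s$ for all $s$. At any other fixed point, $C(t)$ is uniform. So for each nonzero $G\in\mathcal A$, the polynomial $G(C(t))$ is nonzero with probability at least $1-m/q$. Its degree is at most $mL=R-2$.

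Choose distinct $a_1,\dots,a_R\in\mathbb F$ uniformly. Choose $\gamma\in\mathbb F^R$ uniformly subject to

$$\sum_i\gamma_ih(a_i)=\sum_sh(\sigma_s)\quad\text{for all }h\text{ of degree at most }R-2.$$

The solutions form an affine line with direction $\pi_i=\prod_{j\ne i}(a_i-a_j)^{-1}$. Let $P_i$ be $C(a_i)$ with its first row multiplied by $\gamma_i$. Taking $h=f\circ C$ gives (a).

For (b), $a_i$ is uniform. Since $\pi_i\ne0$, the scalar $\gamma_i$ is uniform given $C$ and $a_1,\dots,a_R$. Thus $\gamma_iG(C(a_i))=0$ with probability at most $(m+mL+1)/q$.

For (c), say $G_1\ne G_2$, and put $h_i=G_i\circ C$. With probability at least $1-m/q$ we have $h_1\ne h_2$; fix such a $C$. The sum $\sum_i\gamma_ih_i(a_i)$ is uniform unless $\sum_i\pi_ih_i(a_i)=0$. Clearing denominators turns that condition into

$$\sum_ih_i(a_i)\prod_{\substack{j<j'\\ j,j'\ne i}}(a_j+a_{j'})=0.$$

On setting $a_2=a_1$, the left side becomes $h_1(a_1)+h_2(a_1)$ times the Vandermonde product of $a_1,a_3,\dots,a_R$. So it is a nonzero polynomial, and its degree is at most $R^2$.

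Independent uniform $a_i$ are distinct with probability at least $1/2$. So under our distribution the polynomial vanishes with probability at most $2R^2/q$. The total is at most $(m+2R^2+1)/q\le3R^2/q$. $\square$

### D. Proof of Lemma 3

Take $f$ from Lemma 1. Let $\operatorname{Tr}$ be the trace from $\mathbb F$ to $\mathbb F_p$, and put

$$S^*=\{X:\operatorname{Tr}f(X)=0\}.$$

Unless the first $m-1$ rows make $f$ vanish identically in the last row, $f(X)$ is uniform. So $S^*$ has density at most $1/p+m/q$.

Condition on an outcome of Steps 1–3 with $e(f)=0$. Let $h\in\mathbb F_p[t]$ be obtained by applying $\operatorname{Tr}$ to each coefficient of $f(X(t))$. Then $h(t)=\operatorname{Tr}f(X(t))$ for $t\in\mathbb F_p$.

The map $(\lambda,y)\mapsto h$ is $\mathbb F_p$-linear. By (1), its image lies in

$$\Big\{h:\deg h\le D,\ \sum_ih(\theta_i)=0\Big\},$$

which has dimension $D$. So $h=0$ with conditional probability at least $p^{-D}$, and in that case the curve lies in $S^*$ at every $t\in\Pi$. The overall probability is at least $p^{-D}/r=\alpha$. $\square$

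### E. Proof of Lemma 4

If $g_j=c_jf$ for all $j$, then (1) and (2) give $\Psi_g=\lambda e(f)$. This proves the first claim.

For the second, define $\Gamma(h)=\sum_jh(t_j)g_j\in\mathcal A$ for polynomials $h$ of degree at most $D$. Since $T=D+1$, the map $\Gamma$ determines $g$. Below, "multiples" means multiples of degree at most $D$.

Fix the $P_i$ and set $\lambda=1$. Then $\Psi_g$ is a polynomial in $m$ groups of variables: $y_1,\dots,y_{m-1}$ and the coefficients of $y$. It has degree at most one in each group. If it is a nonzero polynomial, then $\mathcal E_g$ has conditional probability at most $m/q$. To show that it is nonzero, it suffices to examine the terms that involve exactly a given set of groups.

*Case 1: $\Gamma$ does not vanish on the multiples of $Z^m$.* Then $\Gamma(Z^mt^b)\ne0$ for some $0\le b\le mR$. At $y(t)=t^bv$, the terms involving all groups sum to

$$\Gamma(Z^mt^b)(y_1,\dots,y_{m-1},v),$$

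which is not identically zero. Hence $\Pr[\mathcal E_g]\le m/q$.

Outside Case 1, let $s\in\{0,\dots,m-1\}$ be least such that $\Gamma$ vanishes on the multiples of $Z^{s+1}$. Put $G_i=\Gamma(Z^sL_i)$. Since $h-\sum_ih(\theta_i)L_i$ is divisible by $Z$,

$$\Gamma(Z^sh)=\sum_ih(\theta_i)G_i\quad\text{whenever }\deg(Z^sh)\le D.\tag{6}$$

*Case 2: $s\ge1$.* By minimality of $s$, some $G_{i_0}$ is nonzero. Write $P_{i,a}$ for row $a$ of $P_i$. The terms involving exactly the last $s$ groups sum to

$$\sum_jZ(t_j)^s\,g_j\big(\bar x_1(t_j),\dots,\bar x_{m-s}(t_j),\,y_{m-s+1},\dots,y_{m-1},\,y(t_j)\big).$$

Expand each argument in a basis of $V$. The resulting polynomials in $t$ have degree at most $sR+(m-s)(R-1)+mR\le D$. So by (6) the sum equals

$$\sum_iG_i\big(P_{i,1},\dots,P_{i,m-s},\,y_{m-s+1},\dots,y_{m-1},\,y(\theta_i)\big).$$

At $y_a=P_{i_0,a}$ and $y(t)=L_{i_0}(t)P_{i_0,m}$, its value is $G_{i_0}(P_{i_0})$. By Lemma 2(b), this is nonzero except with probability $3R^2/q$. Hence $\Pr[\mathcal E_g]\le(3R^2+m)/q$.

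*Case 3: $s=0$.* Expanding in a basis and using (6) gives $\Psi_g=\lambda\sum_iG_i(P_i)$ for every $\lambda$. If the $G_i$ are not all equal, Lemma 2(c) gives $\Pr[\mathcal E_g]\le3R^2/q$. If they all equal $f$, then $\Gamma(h)=\big(\sum_ih(\theta_i)\big)f$. By (2), this means $g_j=c_jf$ for all $j$, which was excluded. $\square$

### F. Proof of Theorem 4

Put $\delta=5/p$ and $\tau=p^{-T}$. Since $2m\le p$ and $7M\le T$, we have $(2m/\tau)^{7M}\le p^{T(T+1)}\le q$. So Theorem 3 applies; let $\mathcal H$ be its list.

Let $W_j$ consist of the first $m-1$ rows of $X(t_j)$. Each $W_j$ is uniform. So with probability at least $1-T\tau$, all of them satisfy Theorem 3(b). Fix such an outcome of Steps 1–3.

*Fourier expansion.* Expanding each $S(W_j,\cdot)$ and averaging over Step 4 gives

$$\mathbb E_{\lambda,y}\prod_jS(X(t_j))=\sum_{(\phi_j)\in\mathcal D}\ \prod_j\hat S_{W_j}(\phi_j),\tag{7}$$

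where $\mathcal D$ is the space of tuples such that $\sum_j\phi_j(x_m(t_j))=0$ for all $(\lambda,y)$.

The values of $y$ at any $mR+1$ points can be prescribed freely, and $Z(t_j)\ne0$. So a nonzero tuple in $\mathcal D$ has more than $mR+1$ nonzero entries. As $T=2mR+1$, any $mR$ entries determine a tuple of $\mathcal D$.

*Small coefficients.* Fix $j$, and split the other indices into two sets of size $mR$. Each set determines the tuple, so Cauchy–Schwarz and Parseval's identity give

$$\sum_{\mathcal D}\prod_{i\ne j}|\hat S_{W_i}(\phi_i)|\le1.$$

Thus the terms of (7) having some factor of absolute value below $\tau$ contribute at most $T\tau$ in total.

*Large coefficients.* For every other term, Theorem 3(b) gives $g\in\mathcal H^T$ with $\phi_j=g_j(W_j,\cdot)$ and $|\hat S_{W_j}(\phi_j)|\le2|\hat S(g_j)|$ for all $j$. Distinct terms give distinct $g$, and membership in $\mathcal D$ says that $\mathcal E_g$ holds. Averaging over Steps 1–3, we obtain

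$$\mathbb E\prod_jS(X(t_j))\le2T\tau+2^T\sum_{g\in\mathcal H^T}\Pr[\mathcal E_g]\prod_j|\hat S(g_j)|.\tag{8}$$

We split the last sum into three parts, using $|\hat S(f)|\le\delta$ throughout.

1. The tuple $g=0$ contributes at most $\delta^T$.

2. Consider the tuples $g=(c_jf)_j$ with $f\ne0$. At least two $c_j$ are nonzero. Indeed, if only $c_{j_0}$ could be nonzero, then $h=(t-t_{j_0})\prod_{i\ge2}(t-\theta_i)$ would violate (2). Apply Cauchy–Schwarz to two such positions and use Theorem 3(a). The products $\prod_j|\hat S(c_jf)|$ then sum to at most $2\delta^{T-1}$. By Lemmas 4 and 1, each event $\mathcal E_g$ has probability at most $2\ell^2/p$. So these tuples contribute at most $\ell^2\delta^T$.

3. By Lemma 4 and Theorem 3(a), all other tuples contribute at most $(8/\tau^2)^T\cdot4R^2/q\le(2p)^{-T}$.

Hence (8) is at most

$$\big(2T+1+(1+\ell^2)10^T\big)p^{-T}\le(20/p)^T.\qquad\square$$

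### G. Proofs of Theorems 1 and 2

**The graph.** Let $\mathcal U$ be the set of nonzero wedges. They all have the same number of preimages in $V^m$, and a uniform matrix has zero wedge with probability at most $m/q$. Join $\omega\in\Omega$ to $u\in\mathcal U$ if the curve of $\omega$ has $\wedge X(t)=u$ for some $t\in\Pi$. Put

$$a=\lceil\alpha|\Omega|/2\rceil,\qquad b=\lceil2|\mathcal U|/p\rceil,\qquad k=2ab,\qquad\mu=a^2bp/2.$$

Replace each vertex of $\Omega$ by $b$ copies and each vertex of $\mathcal U$ by $a$ copies. Copies of adjacent vertices are adjacent.

Since $\log q=O(\ell^9\log J)$, the number of vertices and the construction time are $q^{O(\ell^4)}=J^{O(\log^{13}N)}$. Also $n\ge|\mathcal U|\ge J$.

**Satisfiable case.** Call $\omega$ *degenerate* if the wedges $\wedge X(t)$, $t\in\Pi$, are not all nonzero and distinct. For $t\ne t'$ in $\Pi$, the vectors $x_m(t)$ and $x_m(t')$ are independent and uniform given Steps 1–3. So $\wedge X(t')$ equals a nonzero $\wedge X(t)$ with probability at most $1/q$. The degenerate fraction is therefore at most $(pm+p^2)/q\le\alpha/2$.

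By Lemma 3, at least $a$ outcomes have $p-R\ge p/2$ neighbors, all of them wedges of matrices in $S^*$. There are at most $b$ nonzero wedges of this kind. The copies of $a$ such outcomes and of these wedges number at most $k$, and they induce at least $a\cdot(p/2)\cdot ab=\mu$ edges.

**Unsatisfiable case.** Take any $k$ vertices, and record the fraction of copies chosen for each original vertex. These fractions sum to at most $2a$ on $\Omega$ and at most $2b$ on $\mathcal U$. The number of induced edges is a bilinear function of the fractions, so its maximum under these bounds is attained at $0/1$ values. It is therefore at most $ab$ times the number of edges between some $A\subseteq\Omega$ and $S\subseteq\mathcal U$ with $|A|\le2a$ and $|S|\le2b$.

The indicator of $S$ is a wedge function with mean at most $2b/|\mathcal U|\le5/p$. Let $d(\omega)$ be the number of $t\in\Pi$ with $\wedge X(t)\in S$, and write $x_+=\max\{x,0\}$. Summing Theorem 4 over ordered tuples of distinct points gives

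$$\mathbb E\,(d-T)_+^T\le\mathbb E\big[d(d-1)\cdots(d-T+1)\big]\le20^T.$$

By Hölder's inequality and $2a\ge\alpha|\Omega|$,

$$\sum_{\omega\in A}d(\omega)\le2aT+20\,(2a)^{1-1/T}|\Omega|^{1/T}\le2a\big(T+20\,\alpha^{-1/T}\big).$$

Now $\alpha^{-1/T}=p^{1-1/(2T)}=p/J_0\ge T$. So the chosen vertices induce at most

$$42\,a^2b\,p/J_0=84\mu/J_0<\mu/J$$

edges. This proves Theorem 1 for D$k$S.

**Triangles.** Add $k$ new vertices, each adjacent to all the old vertices and to no new one. The graph is now tripartite, and every triangle consists of an old edge and a new vertex. Use size $2k$ and threshold $k\mu$.

If $\varphi$ is satisfiable, the set found above and the new vertices induce at least $k\mu$ triangles.

Otherwise, split any set of at most $2k$ old vertices into four parts of size at most $k/2$. Each induced edge lies in the union of one of the six pairs of parts, so there are at most $6\cdot84\mu/J_0$ such edges. Hence any $2k$ vertices induce at most $504\,k\mu/J_0<k\mu/J$ triangles. This completes the proof of Theorem 1. $\square$

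**Proof of Theorem 2.** If $\rho(n)\le J$, the approximation algorithm returns value at least $\mu/J$ exactly when $\varphi$ is satisfiable. By Theorem 1,

$$\log J\le\log n\le O(\log J\cdot\log^{13}N).$$

For part 1, take $\log J=\lceil(\log N)^{14/\epsilon}\rceil$. Then $(\log n)^{1-\epsilon}\le\log J$ for large $N$, and the whole procedure runs in time $2^{(\log N)^{O(1)}}$.

For part 2, fix $\delta>0$ and take $\log J=\lceil N^\delta\rceil$. Then $\log\log n\ge\delta\log N$, so $\log n/(\log\log n)^{14}\le\log J$ for large $N$. The running time is $2^{N^{O(\delta)}}$, where the implied constant depends only on the approximation algorithm. Since $\delta$ is arbitrary and 3SAT is NP-complete, the inclusion follows. $\square$
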